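\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{rmk}[thm]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\up}{\uparrow}
\newcommand{\dn}{\downarrow}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\HJC}{H_{\rm JC}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title[Minimal control time of the Jaynes--Cummings dynamics]{The minimal control time of the Jaynes--Cummings dynamics, up to logarithmic factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

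\begin{abstract}
We determine, up to logarithmic factors, the time needed to control the Jaynes--Cummings dynamics by a cavity drive of unrestricted amplitude. For every coupling $g\ne0$, any $k$ orthonormal states with fewer than $n$ photons can be steered simultaneously to any other $k$ such states, with error $\eps\in[e^{-n},1/2]$, in time $O(\sqrt{nk}\,\log(n/\eps)/|g|)$. The proof is constructive and uses one quadrature of the field. For large $n$, most targets require a time at least of order $\sqrt{nk}/(|g|\log n)$, even if both quadratures and the atom are driven. At fixed accuracy, a general gate on $n$ levels therefore takes time $n^{1+o(1)}/|g|$, although it has of order $n^2$ parameters. For cavity drives of bounded amplitude we prove a larger lower bound, of order $(nk/\log n)^{3/4}$.
\end{abstract}

\maketitle

\section{Introduction}

The Jaynes--Cummings (JC) model \cite{JC} describes a two-level atom which exchanges quanta with one mode of a cavity. It is the basic model of cavity and circuit quantum electrodynamics \cite{HR}. In these settings the atom provides the nonlinearity which turns the oscillator into a quantum register with many levels.

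Pinna and Panati \cite{PP} proved that a bounded classical field acting on the cavity makes this system approximately controllable, for all coupling constants $g$ outside a countable set. Their proof rests on the spectral criterion of \cite{BCCS}. It provides neither a control nor a bound on its duration, and they pose the search for a constructive method as an open problem. Controllability on the unitary group, for various drives, is proved in \cite{KZS,LP}. The quantitative question remains: \emph{how long does a general operation on $n$ levels take?} As in \cite{KBG}, we ask it with no bound on the amplitude of the drive, so that the answer measures a limit set by the atom--field coupling itself.

We answer this question up to logarithmic factors. Let $T_*(n,k,\eps)$ be the time needed, in the worst case, to steer $k$ orthonormal states with fewer than $n$ photons simultaneously to $k$ others, with error $\eps$. Theorems \ref{upper} and \ref{lower} give, for $g\neq0$, $n$ large and $e^{-n}\le\eps\le1/2$,
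\begin{equation}\label{main}
c\,\frac{\sqrt{nk}}{|g|\log n}\;\le\;T_*(n,k,\eps)\;\le\;C\,\frac{\sqrt{nk}}{|g|}\,\log\frac n\eps ,
\end{equation}
with absolute constants. The task has of order $nk$ parameters, so the time is the \textbf{square root of the number of parameters}. In particular, a gate on $n$ levels takes an almost linear time. Theorem \ref{bounded} shows that strong drives are needed for this: with a bounded cavity drive, most gates require a time at least $n^{3/2-o(1)}$.

For $k=1$ and a directly driven atom, the scheme of Law and Eberly \cite{LE} already takes time $O(\sqrt n/|g|)$. Constructions of general gates, based on sequences of state preparations or of two-level rotations, are found in \cite{St,MM,Liu,Hu}. Quantum signal processing has been applied to the JC interaction in \cite{Maj}. Speed limits are known for particular tasks, such as parity mappings \cite{Par} and, for a Rabi interaction, polynomial phase gates \cite{YJLW}. We know of no earlier determination of the growth rate for general gates. Confinement to the levels of interest is itself an obstacle: a control which stays within $O(n)$ levels needs a time at least of order $n^{3/2}/\log^2n$ for most gates (Remark \ref{confined}). Our control instead spreads the states over about $nk$ levels, where the atom oscillates faster and the occupied levels are easier to tell apart. The trade-off resembles the one between ancillas and $T$ gates in \cite{LKS}.

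The proofs combine this idea with known tools. Fast operations are obtained by conjugating the drift with strong kicks, as in \cite{DN,CP}. Selective pulses come from quantum signal processing \cite{LYC,Haah}. The states are compressed by the tree-like QR factorization of \cite{DGHL}, with the mesh of \cite{RZBB} at each node. The lower bounds are counting arguments in the tradition of \cite{Kn,PQSV}. The one for bounded drives also uses a random sparsification in the spirit of \cite{Ca}.

Several problems remain. We do not close the logarithmic gap in \eqref{main}, and for bounded drives we prove only a lower bound. Moreover, our results concern the JC Hamiltonian itself. They do not transfer automatically to the Rabi model, since the rotating wave approximation deteriorates at high photon numbers.

\section{The Jaynes--Cummings model}

\subsection{Definition of the model}
Let $\mathcal H=L^2(\R)\otimes\C^2$, $a=(X+iP)/\sqrt2$, $N=a^\dagger a$ and $\sigma_\pm=(\sigma_x\pm i\sigma_y)/2$. We set $\hbar=1$ and omit tensor products. For $\omega,\Omega>0$ and $g\in\R\setminus\{0\}$, the Hamiltonian is
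\begin{equation}\label{JCH}
\HJC=\omega\Big(N+\frac12\Big)+\frac\Omega2\sigma_z+gJ,\qquad
J=a\sigma_++a^\dagger\sigma_-=\frac{X\sigma_x-P\sigma_y}{\sqrt2}.
\end{equation}
The joint eigenvectors of $N$ and $\sigma_z$ are denoted by $\ket{m,\up}$ and $\ket{m,\dn}$, and $m\ge0$ is called the \emph{level}. The levels $m<n$ span a space $\K_n$ of dimension $2n$, with orthogonal projection $\Pi_n$. The displacement operators are $D(\alpha)=\exp(\alpha a^\dagger-\bar\alpha a)$, so that $D(\alpha)^*aD(\alpha)=a+\alpha$.

\subsection{Invariant blocks}
The operator $N+\sigma_z/2$ commutes with $J$ and with $\HJC$. For $m\geq1$, the plane
\[
\B_m=\mathrm{Span}\{\ket{m-1,\up},\ket{m,\dn}\}
\]
is invariant under $J$ and $\sigma_z$. If $\tau_x,\tau_y,\tau_z$ are the Pauli matrices in this basis, then
\begin{equation}\label{blocks}
J|_{\B_m}=\sqrt m\,\tau_x,\qquad \sigma_z|_{\B_m}=\tau_z .
\end{equation}

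\section{General setting and main results}

\subsection{General setting}
We consider the equation
\begin{equation}\label{sys}
i\partial_t\psi=\big(\HJC+u_1(t)X+u_2(t)P+v(t)\cdot\sigma\big)\psi ,
\end{equation}
where $u_1,u_2:[0,T]\to\R$ and $v:[0,T]\to\R^3$ are piecewise constant. The propagator is denoted by $\Upsilon_t$. The system studied in \cite{PP} has $v\equiv0$. We allow $v\ne0$ only to strengthen the lower bound.

\begin{dfn}
Let $1\le k\le 2n$. A \textbf{$k$-frame} in a subspace $\mathcal V\subset\mathcal H$ is an isometry $F:\C^k\to\mathcal V$. The \textbf{minimal control time} $T_*(n,k,\eps)$ is the infimum of the numbers $T_0$ with the following property. For any two $k$-frames $F,G$ in $\K_n$ there is a control with $u_2\equiv0$, $v\equiv0$ and duration $T\le T_0$ such that
\[
\|\Upsilon_TF-G\|\le\eps
\]
in operator norm.
\end{dfn}

The case $k=1$ is the transfer of one state. The case $k=2n$ is the synthesis of an arbitrary unitary operator on $\K_n$. We write $F_0$ for the frame formed by the first $k$ vectors of the list $\ket{0,\dn},\ket{0,\up},\ket{1,\dn},\dots$ A \emph{random frame} is $G=VF_0$, with $V$ Haar distributed in the unitary group of $\K_n$.

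Unless stated otherwise, $c$ and $C$ denote positive absolute constants, and $C$ may change from line to line.

\subsection{Statement of the results}

\begin{thm}[Upper bound]\label{upper}
For all $\omega,\Omega>0$, $g\neq0$, $n\ge2$, $1\le k\le2n$ and $e^{-n}\le\eps\le1/2$,
\[
T_*(n,k,\eps)\le C\,\frac{\sqrt{nk}}{|g|}\,\log\frac n\eps .
\]
\end{thm}

Smaller errors are covered by increasing $n$. The same bound holds if one drives $P$ instead of $X$. Indeed, $e^{i\pi(N+\sigma_z/2)/2}$ commutes with $\HJC$, preserves $\K_n$ and conjugates $X$ to $P$.

\begin{thm}[Lower bound]\label{lower}
There are absolute constants $c,n_0$ with the following property. Let $n\ge n_0$, $1\le k\le 2n$, and let $G$ be a random frame. With probability at least $1-e^{-cnk}$, every control $(u_1,u_2,v)$ of duration
\[
T\le c\,\frac{\sqrt{nk}}{|g|\log n}
\]
satisfies
\begin{equation}\label{fail}
|\tr(G^*\Upsilon_TF_0)|<k/2 .
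\end{equation}
\end{thm}

If $\|\Upsilon_TF_0-G\|\le1/2$, then $\re\tr(G^*\Upsilon_TF_0)\ge k/2$. Hence the two theorems imply \eqref{main}.

\begin{thm}[Bounded cavity drives]\label{bounded}
There is an absolute constant $c$ with the following property. Let $U>0$, $n\ge n_0(\omega,\Omega,g,U)$, $1\le k\le2n$, and let $G$ be a random frame. With probability at least $1-e^{-cnk}$, inequality \eqref{fail} holds for every control with $v\equiv0$, $|u_1|,|u_2|\le U$ and duration
\[
T\le\frac{c}{\sqrt{U|g|}}\Big(\frac{nk}{\log n}\Big)^{3/4}.
\]
\end{thm}

The proof of Theorem \ref{upper} first reduces the problem to circuits of JC pulses (Section \ref{prel}). From these we build a quantum walk on the ladder of levels (Section \ref{walk}). The walk spreads a given frame over distant levels (Section \ref{spread}) and then compresses it to a standard frame (Section \ref{compress}). Theorems \ref{lower} and \ref{bounded} compare the number of essentially different propagators with the number of targets.

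\section{Proof of Theorem \ref{upper}}
\setcounter{subsection}{-1}

\subsection{Preliminaries}\label{prel}
A \emph{circuit} is a finite product of the following gates:
\begin{itemize}
\item spin rotations $R\in U(2)$ and displacements $D(\alpha)$, which have cost $0$;
\item pulses $e^{-itJ}$ with $t\in\R$, which have cost $|t|$.
\end{itemize}
The cost of a circuit is the sum of the costs of its gates. The inverse of a circuit is a circuit of the same cost.

\begin{lemma}\label{circuits}
Let $W$ be a circuit of cost at most $|g|T$. Then $e^{-i\omega TN}W$ is a strong limit of propagators of \eqref{sys} with $u_2\equiv0$, $v\equiv0$ and durations tending to $T$.
\end{lemma}

\begin{proof}
Let $\A_t$ be the set of unitary operators which are strong limits of such propagators with durations tending to $t$. On the unitary group the strong topology is metrizable and the product is continuous. Thus $\A_s\A_t\subset\A_{s+t}$, and a unitary strong limit of elements of $\A_{t_j}$, with $t_j\to t$, belongs to $\A_t$. We also use the following fact: if self-adjoint operators converge on the Schwartz space, and this space is a core for the limit, then their exponentials converge strongly \cite[Theorems VIII.21 and VIII.25]{RS}.

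Letting $t\downarrow0$ in $e^{-it(\HJC+sX/t)}$ gives $e^{-isX}\in\A_0$ for all $s\in\R$. Put $\gamma=g/\sqrt2$ and $Y=\omega P-\gamma\sigma_y$. For $s\neq0$ and $t=s/b>0$,
\[
e^{ibX}e^{-it\HJC}e^{-ibX}=e^{-i\omega sb/2}\,e^{-i(t\HJC-sY)} .
\]
Let $|b|\to\infty$ along values for which the scalar factor is $1$. We get $e^{isY}\in\A_0$. The group commutators of $e^{isY}$ and $e^{is'X}$ are all the scalar phases, so these belong to $\A_0$ too.

Next, with $R_b=e^{-i\gamma b\sigma_y}$,
\[
e^{ibY}\HJC e^{-ibY}=R_b\Big(\HJC+\omega b(\omega X+\gamma\sigma_x)+\tfrac12\omega^3b^2\Big)R_b^* .
\]
Exponentiate over the time $t=s/(\omega b)>0$ and remove the scalar phase. Let $|b|\to\infty$ in $b_0+(2\pi/\gamma)\Z$, so that $R_b=R_{b_0}$. After multiplication by $e^{is\omega X}$, we obtain $R_{b_0}e^{-is\gamma\sigma_x}R_{b_0}^*\in\A_0$ for all $s,b_0$. These operators generate $SU(2)$. Hence $\A_0$ contains $U(2)$, then $e^{is\omega P}=e^{isY}e^{is\gamma\sigma_y}$, and therefore all displacements.

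By the Trotter formula, $\A_t$ contains
\[
e^{-it(\HJC+(\omega-\Omega)\sigma_z/2)}=e^{-i\omega t(N+1/2+\sigma_z/2)}e^{-igtJ}.
\]
So it contains $e^{-i\omega tN}e^{-igtJ}$ and, after conjugation by $\sigma_z$, also $e^{-i\omega tN}e^{igtJ}$.

Finally, append two opposite pulses to $W$, so that its cost is exactly $|g|T$. We realize its gates one after the other. Moving a gate past the accumulated factor $e^{-i\omega sN}$ conjugates it by this factor. Such a conjugation fixes spin rotations and maps displacements to displacements. On a pulse it coincides with conjugation by $e^{i\omega s\sigma_z/2}\in\A_0$. Hence $e^{-i\omega TN}W\in\A_T$.
\end{proof}

\subsection{A quantum walk on the levels}\label{walk}
Fix $0<\delta\le1/2$ and put $\ell=\log(1/\delta)$. We say that a circuit $W$ \emph{performs} an isometry $V:\mathcal V\to\mathcal H$ if $\|(W-V)|_{\mathcal V}\|\le\delta$. Since circuits are unitary, errors add under composition, as long as each ideal map takes its input into the domain of the next one. Replacing $\delta$ by a fixed fraction of it changes only the constants below.

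\begin{lemma}\label{select}
Let $\mathcal M$ be a finite set of positive integers, let $f_m\in\R$ for $m\in\mathcal M$, and let $\rho>0$. Assume that $\sqrt m\ge\rho$ on $\mathcal M$, and that $f_m=f_{m'}$ whenever $|\sqrt m-\sqrt{m'}|<2\rho$. Then $\bigoplus_{m\in\mathcal M}e^{if_m\tau_x}$ can be performed on $\bigoplus_{m\in\mathcal M}\B_m$ at cost $C\ell/\rho$.
\end{lemma}

\begin{proof}
Put $\Theta=2(\max_{\mathcal M}\sqrt m+\rho)$. Let $h$ be the $\Theta$-periodic function which equals $e^{\pm if_m}$ on the open interval of radius $\rho$ around $\pm\sqrt m$, and vanishes on the rest of $[-\Theta/2,\Theta/2]$. It is well defined by the assumptions, and $h(-x)=\overline{h(x)}$.

Convolve $h$ with the kernel of Lemma \ref{kernel}, in the variable $\theta=2\pi x/\Theta$, with $\theta_0=2\pi\rho/\Theta$. The result is
\[
p(x)=\sum_{|\nu|\le d}c_\nu e^{2\pi i\nu x/\Theta},\qquad c_\nu\in\R,\qquad d\le j\pi^2/\theta_0 ,
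\]
with $|p|\le1$ and $|p(\sqrt m)-e^{if_m}|\le2\pi4^{-j}$ for $m\in\mathcal M$.

In $\B_m$ use the basis $(\ket{m-1,\up}+\ket{m,\dn})/\sqrt2$, $i(\ket{m-1,\up}-\ket{m,\dn})/\sqrt2$. By \eqref{blocks}, $e^{i\varphi\sigma_z}$ becomes the real rotation by the angle $\varphi$. The pulse $e^{i\pi J/\Theta}$ becomes $\mathrm{diag}(z,z^{-1})$, where $z=e^{i\pi\sqrt m/\Theta}$. Lemma \ref{factor} gives a circuit with $2d$ such pulses whose restriction to $\B_m$ is a matrix $W_m\in SU(2)$ with upper left entry $p(\sqrt m)$. Therefore
\[
\|W_m-e^{if_m\tau_x}\|^2=2-2\re\big(p(\sqrt m)e^{-if_m}\big)\le4\pi4^{-j}.
\]
This is at most $\delta^2$ for some $j\le C\ell$. The cost is $2d\pi/\Theta\le j\pi^2/\rho$.
\end{proof}

We now define the three \emph{moves} of the walk. For $M\ge4$, let $I_M$ be the set of integers in $[M/2,4M]$.

\begin{lemma}\label{moves}
The following moves can be performed.
\begin{enumerate}
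\item[(i)] The \textbf{shift} $S\ket{m,\up}=\ket{m+1,\up}$, $S\ket{m,\dn}=\ket{m-1,\dn}$, and the opposite shift $S^{-1}$, on the levels in $I_M$. The cost is $C\ell/\sqrt M$.
\item[(ii)] Any \textbf{coin} $\bigoplus_{m\in\Lambda}|m\rangle\langle m|\otimes R_m$ with $R_m\in SU(2)$, on the levels of a set $\Lambda\subset I_M$ whose points are at mutual distance at least $K$, where $K\le M$ is a positive integer. The cost is $C\ell\sqrt M/K$.
\item[(iii)] The \textbf{selective transition} which maps $\ket{m,\up}$ to $i\ket{m+1,\dn}$ for $m$ in a given subset of $I_M$, and fixes $\ket{m,\up}$ for the other $m\in I_M$. The cost is $C\ell\sqrt M$.
\end{enumerate}
\end{lemma}

\begin{proof}
The blocks involved have $M/2\le m\le5M$, so that
\begin{equation}\label{radii}
|\sqrt m-\sqrt{m'}|\ge\frac{|m-m'|}{5\sqrt M}.
\end{equation}

(i) We have $S=-i\sigma_x\bigoplus_m e^{i\pi\tau_x/2}$ and $S^{-1}=\sigma_xS\sigma_x$. Apply Lemma \ref{select} with $f_m=\pi/2$ and $\rho=\sqrt{M/2}$.

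(iii) Apply Lemma \ref{select} with $f_m\in\{0,\pi/2\}$ and $\rho=1/(20\sqrt M)$.

(ii) By the Euler decomposition and conjugation with constant spin rotations, it suffices to treat $R_m=e^{i\varphi_m\sigma_z}$. On $\mathcal M=\Lambda\cup(\Lambda+1)$ choose $f$ such that
\[
f_m+f_{m+1}=\varphi_m\qquad(m\in\Lambda).
\]
If $K=1$, we do this recursively. If $K\ge2$, we take $f_m=f_{m+1}=\varphi_m/2$; then indices belonging to different points of $\Lambda$ differ by at least $K/2$. In both cases \eqref{radii} shows that Lemma \ref{select} applies with $\rho=K/(20\sqrt M)$.

The constant rotation $\bigoplus e^{i\pi\tau_y/4}$ is conjugate to $\bigoplus e^{i\pi\tau_x/4}$ by a spin rotation about the $z$ axis. So it costs $C\ell/\sqrt M$, and so does its inverse. Conjugating by it, we perform $Z_{\pm f}=\bigoplus e^{\pm if_m\tau_z}$ at cost $C\ell\sqrt M/K$. Now $Z_f$ multiplies $\ket{m,\up}$ by $e^{if_{m+1}}$ and $\ket{m,\dn}$ by $e^{-if_m}$. Hence $Z_f\sigma_xZ_{-f}\sigma_x$ acts on the level $m\in\Lambda$ as $e^{i\varphi_m\sigma_z}$.
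\end{proof}

To \emph{flip} some levels means to apply the coin which is $i\sigma_x$ on them and the identity on the others. In the next two subsections we compose ideal moves and add up their costs. The errors are counted in Section \ref{concl}.

\subsection{Spreading of the frame}\label{spread}
For $q,K$ powers of two, define the \emph{register}
\[
\Reg_{q,K}=\mathrm{Span}\{\ket{jK,\up}:\ q\le j<2q\}.
\]
It has $q$ sites, with spacing $K$. Let $q$ and $\kappa$ be the powers of two such that
\[
10^5n\le q<2\cdot10^5n,\qquad k\le\kappa<2k ,
\]
and set
\begin{equation}\label{Mstar}
M_*=2\kappa q\le Cnk .
\end{equation}
Let $F$ be a $k$-frame in $\K_n$. We move it into $\Reg_{q,2\kappa}$ in three steps.

\smallskip\noindent\textbf{Step 1: displacement.}
Take $\alpha=\sqrt{5q/4}$, and let $\Pi$ be the projection on the levels in $[q,3q/2)$. Apply Lemma \ref{displ} with $j=50n$, first with $M=q$ and then with $M=3q/2$. Both ratios are smaller than $0.92$, so
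\[
\|(1-\Pi)D(\alpha)F\|\le2\,(0.92)^{50n}\le2e^{-4n}.
\]
Let $F'$ be the isometric factor in the polar decomposition of $\Pi D(\alpha)F$. It is a $k$-frame supported on the levels in $[q,3q/2)$, and
\begin{equation}\label{trunc}
\|D(\alpha)F-F'\|\le4e^{-4n}\le\eps/4 .
\end{equation}

\smallskip\noindent\textbf{Step 2: emptying the spin.}
The shift $S^{q/4}$ takes the component with spin up to the levels in $[5q/4,7q/4)$. It takes the component with spin down to the levels in $[3q/4,5q/4)$. Flip the latter levels and apply $S^{q/4}$ again. The frame now lies in $\Reg_{q,1}$. All levels visited belong to $I_q$, so the cost is $C\ell\sqrt q$.

\smallskip\noindent\textbf{Step 3: doubling the spacing.}
We map $\Reg_{q,K}$ unitarily onto $\Reg_{q,2K}$. The order of the sites and their phases do not matter.

If $K$ is even, apply $S^{(3q-1)K/2}$, flip the sites with even index $j$, apply $S^{(q-1)K/2}$, and flip the same sites back. The site $jK$ goes to $(j+q)K$ if $j$ is even, and to $(j+2q-1)K$ if $j$ is odd.

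If $K=1$, apply $S^{3q/2-1}$, then the selective transition on the sites with odd $j$, then $S^{q/2+1}$. Finally, flip the sites with odd $j$. The site $j$ goes to $j+2q$ if $j$ is even, and to $j+q-1$ if $j$ is odd.

In both cases the images are exactly the sites of $\Reg_{q,2K}$, and all levels visited belong to $I_{qK}$. We used at most $2qK$ shifts and two other moves, at total cost $C\ell\sqrt{qK}$.

\smallskip
We repeat Step 3 for $K=1,2,4,\dots,\kappa$. The costs form a geometric series. Thus $F'$ is taken to a frame in $\Reg_{q,2\kappa}$ by $O(M_*)$ moves of total cost $C\ell\sqrt{M_*}$.

\subsection{Compression of the frame}\label{compress}
Consider a register $\Reg_{r,K}$ with $rK=M_*$ and $K$ even. A \emph{layer} is a direct sum of $SU(2)$ matrices acting on disjoint pairs of neighbouring sites, followed by a diagonal unitary matrix.

A layer is realized as follows. Flip the upper site of each pair and apply $S^{K/2}$. The two sites of a pair are now the two spin states of one level, and the occupied levels still have spacing $K$. Apply the required $SU(2)$ matrices by one coin, then undo the shifts and the flip. A last coin $\bigoplus e^{i\varphi_m\sigma_z}$ produces the diagonal matrix. Hence a layer takes $K$ shifts and four coins, and its cost is
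\begin{equation}\label{layer}
C\ell\Big(\frac{\sqrt{M_*}}K+\frac K{\sqrt{M_*}}\Big).
\end{equation}

By Givens elimination, every unitary matrix of size $d$ is a product of at most $2d$ layers \cite{RZBB,Cl}. Unitary matrices acting on disjoint groups of consecutive sites can be realized in parallel, by the same number of layers.

Suppose now that a $k$-frame lies in $\Reg_{r,K}$, with $r\ge2\kappa$. Split the sites into groups of $2\kappa$ consecutive ones. The projection of the range of the frame on each group has dimension at most $k\le\kappa$. So there is a unitary matrix on the group which maps this projection into the span of its $\kappa$ sites with even index. Apply these matrices in parallel, using $4\kappa$ layers. Afterwards the frame is supported on the sites with even index, that is, it lies in $\Reg_{r/2,2K}$. The product $rK=M_*$ has not changed.

We iterate this from $(r,K)=(q,2\kappa)$ to $(r,K)=(2\kappa,q)$. In the last round there is a single group. There we choose the unitary matrix so that it maps the frame to a standard frame $E$, formed by the first $k$ sites of $\Reg_{\kappa,2q}$. By \eqref{layer}, the total cost is at most
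\[
C\ell\,\kappa\sum_{K=2\kappa,4\kappa,\dots,q}\Big(\frac{\sqrt{M_*}}K+\frac K{\sqrt{M_*}}\Big)
\le C\ell\Big(\sqrt{M_*}+\frac{2\kappa q}{\sqrt{M_*}}\Big)\le C\ell\sqrt{M_*}.
\]
The number of moves is at most $\sum_K4\kappa(K+4)=O(M_*)$.

\subsection{Conclusion}\label{concl}
Altogether we used $O(M_*)=O(n^2)$ moves. Take $\delta=\eps/(C_1n^2)$, with an absolute constant $C_1$ so large that their errors add up to at most $\eps/8$. Then $\ell\le C\log(n/\eps)$. By \eqref{Mstar} and \eqref{trunc}, every $k$-frame $F$ in $\K_n$ has a circuit $W_F$ such that
\[
\|W_FF-E\|\le\frac{3\eps}8,\qquad
\mathrm{cost}(W_F)\le L:=C\sqrt{nk}\,\log\frac n\eps .
\]
The frame $E$ depends only on $n$ and $k$.

Given $F$ and $G$, put $T=2L/|g|$ and $G'=e^{i\omega TN}G$, which is again a $k$-frame in $\K_n$. The circuit $W=W_{G'}^{-1}W_F$ has cost at most $|g|T$, and
\[
\|e^{-i\omega TN}WF-G\|=\|W_FF-W_{G'}G'\|\le\frac{3\eps}4 .
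\]
Strong convergence is uniform on the finite-dimensional range of $F$. So Lemma \ref{circuits} gives a control of duration at most $2T$ with error at most $\eps$. Theorem \ref{upper} is proved. \qed

\section{Proof of Theorem \ref{lower}}
\setcounter{subsection}{-1}

\subsection{Preliminaries}
We use the concentration of the Haar measure \cite[Theorem 5.17]{Me}. If $n\geq2$ and $f$ is $\lambda$-Lipschitz on $U(2n)$ for the Hilbert--Schmidt norm, then $\mathbb P(f\ge\mathbb Ef+t)\le e^{-cnt^2/\lambda^2}$. For a contraction $Y:\C^k\to\mathcal H$, the function $V\mapsto\re\tr((VF_0)^*Y)$ has mean zero and is $\sqrt k$-Lipschitz. Hence there is an absolute constant $c_0>0$ such that a random frame satisfies
\begin{equation}\label{haar}
\mathbb P\big(\re\tr(G^*Y)\ge k/4\big)\le e^{-c_0nk}.
\end{equation}

Next we remove the drive by a change of frame. The propagator of $\omega(N+\frac12)+u_1X+u_2P$ is $\Gamma_t=e^{i\varphi_t}D(\alpha_t)e^{-i\omega tN}$, where $\varphi_t\in\R$ and
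\[
i\dot\alpha=\omega\alpha+(u_1+iu_2)/\sqrt2,\qquad\alpha_0=0 .
\]
With $\beta(t)=e^{i\omega t}\alpha_t$, the evolution $\Gamma_t^*\Upsilon_t$ is generated by $H_\beta(t)+v(t)\cdot\sigma$, where
\begin{equation}\label{Hbeta}
H_\beta(t)=\frac\Omega2\sigma_z+g\Big(e^{-i\omega t}\big(a+\beta(t)\big)\sigma_++\text{h.c.}\Big).
\end{equation}
Pass to the interaction picture for the terms which act only on the spin, and measure time in units of $1/|g|$. We obtain
\begin{equation}\label{frame}
\Upsilon_T=D(\alpha_T)\,e^{-i\omega TN}R\;W(|g|T),\qquad R\in U(2),
\end{equation}
where $W(t)=W(t,0)$ is the propagator generated by
\[
V(t)=a\,A(t)+a^\dagger A(t)^*,\qquad A(t)\in M_2(\C),\quad\|A(t)\|\le1 .
\]
All these propagators preserve the Schwartz space, which justifies the differentiations below.

Put $L=c\sqrt{nk}/\log n$, where $c$ will be chosen small. For $n$ large, depending only on $c$,
\[
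\max(\sqrt k,10\log n)\le L\le n .
\]
If $|g|T\le L$, we extend $A$ by zero to $[0,L]$, so that $W(|g|T)=W(L)$.

\subsection{Number of accessible levels}
Let $w(m)=\min(\sqrt m,b)$ for some $b>0$. Then $0\le w(m)-w(m-1)\le1/\sqrt m$ for $m\geq1$, and therefore
\[
\|e^{w(N)}ae^{-w(N)}-a\|\le1,\qquad\|e^{w(N)}a^\dagger e^{-w(N)}-a^\dagger\|\le e-1 .
\]
So $e^{w(N)}V(t)e^{-w(N)}$ differs from a symmetric operator by an operator of norm less than $3$. By Gronwall's lemma, $\|e^{w(N)}W(t)F_0\|\le e^{3t+\sqrt k}$. Set
\[
M=\lceil25L^2\rceil,\qquad\delta=n^{-10},
\]
and take $b=\sqrt M$. It follows that
\begin{equation}\label{tail}
\|(1-\Pi_M)W(t)F_0\|\le e^{3L+\sqrt k-5L}\le\delta\qquad(0\le t\le L).
\end{equation}

\subsection{Counting of the propagators}
Let $d=\lceil10\log n\rceil$, so that $d+1\le M$. Divide $[0,L]$ into $m=\lceil30L\sqrt M/d\rceil$ intervals of equal length $h\le d/(30\sqrt M)$, with endpoints $t_0<\dots<t_m$. Note that $m\le CL^2/\log n\le Cn^2$.

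Expand $W(t_j,t_{j-1})\Pi_M$ in its Dyson series up to order $d$. The remainder is an integral, over a simplex of volume $h^{d+1}/(d+1)!$, of a unitary operator times $V(s_1)\cdots V(s_{d+1})\Pi_M$. Its norm is thus at most
\[
\frac{\big(2h\sqrt{M+d+1}\big)^{d+1}}{(d+1)!}\le\Big(\frac e{10}\Big)^{d+1}\le\delta .
\]
The terms of order at most $d$ form a polynomial of degree at most $d$ in $a$ and $a^\dagger$, with coefficients in $M_2(\C)$. By the commutation relation, such polynomials form a space of real dimension $D=4(d+1)(d+2)$. Let $\mathcal P$ be the space of their compressions to $\K_M$, with the operator norm. It does not depend on the control.

Each contraction $B_j=\Pi_MW(t_j,t_{j-1})\Pi_M$ lies within $\delta$ of the ball of radius $2$ in $\mathcal P$. This ball has a $\delta$-net with at most $(5/\delta)^D$ points. Hence there is a set of at most $(5/\delta)^D$ contractions which approximates every possible $B_j$ within $4\delta$. Moreover, by \eqref{tail},
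\[
\|W(L)F_0-B_m\cdots B_1F_0\|\le m\delta .
\]
We conclude that $W(L)F_0$ lies within $5m\delta=O(n^{-8})$ of a fixed set $\mathcal Y_1$ of contractions $\C^k\to\K_M$, where
\begin{equation}\label{entropy}
\log|\mathcal Y_1|\le mD\log(5/\delta)\le CL^2\log^2n=Cc^2nk .
\end{equation}

It remains to treat the other factors in \eqref{frame}. If $|\alpha_T|>10(\sqrt{n+1}+\sqrt M)$, then Lemma \ref{displ} with $j=1$ gives $\|\Pi_nD(\alpha_T)\Pi_M\|\le1/10$, and \eqref{fail} holds for every $G$. Otherwise, the parameters $(\alpha_T,\ \omega T\bmod2\pi,\ R)$ range over a set of fixed dimension and of diameter $O(n)$. The operator $D(\alpha_T)e^{-i\omega TN}R\,\Pi_M$ depends on them with a Lipschitz constant polynomial in $n$. So these operators have a $1/100$-net $\mathcal Y_2$ of at most $n^C$ contractions.

Suppose that \eqref{fail} is violated by some control. After absorbing a phase into $R$, we find $Y\in\mathcal Y_2\mathcal Y_1$ with $\re\tr(G^*Y)\ge k/4$. By \eqref{haar} and \eqref{entropy}, this has probability at most
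\[
\exp\big(Cc^2nk+C\log n-c_0nk\big).
\]
This is at most $e^{-cnk}$ if $c$ is small and $n$ is large. Theorem \ref{lower} is proved. \qed

\begin{rmk}\label{confined}
Fix any $M$ with $n\le M\le n^2$, and consider only the controls for which $\|(1-\Pi_M)W(t)F_0\|\le n^{-10}$ at all times. The same count gives $\log|\mathcal Y_1|\le C(L\sqrt M\log^2n+\log^3n)$. For these controls, most targets therefore require
\[
|g|T\ge\frac{c\,nk}{\sqrt M\,\log^2n}.
\]
For $k=2n$ and $M=O(n)$, the right-hand side is of order $n^{3/2}/\log^2n$. Thus, for gates, the use of about $n^2$ levels in Section \ref{spread} is unavoidable, up to logarithmic factors.
\end{rmk}

\section{Proof of Theorem \ref{bounded}}

Let $T_0=c\,(U|g|)^{-1/2}(nk/\log n)^{3/4}$. Since $G$ takes values in $\K_n$, the time derivative of $G^*\Upsilon_tF_0$ is $O(n)$, with a constant depending on $\omega,\Omega,g,U$. At the price of an error $k/100$ in the trace, we may therefore assume that $T$ belongs to a fixed grid of at most $n^C$ points in $[0,T_0]$. Fix such a $T$.

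We have $\Upsilon_T=\Gamma_TW_\beta$, where $W_\beta$ is the propagator of \eqref{Hbeta} on $[0,T]$. Here $\beta(0)=0$ and $|\dot\beta|\le U$. The function $\beta$ enters \eqref{Hbeta} through a term which is real-linear in $\beta(t)$ and has norm $|g||\beta(t)|$. In particular, $W_\beta$ is defined for every $\beta\in L^1$.

Divide $[0,T]$ into $m$ intervals of length $h=T/m$, where
\[
m=\big\lceil100\,(U|g|T_0^2)^{2/3}\big\rceil=\big\lceil100\,c^{4/3}nk/\log n\big\rceil .
\]
Then $\mu:=U|g|h^2\le10^{-3}m^{-1/2}$. Let $b_j$ be a point of $Uh(\Z+i\Z)$ nearest to the value of $\beta$ at the beginning of the $j$-th interval. Then $|\beta-b_j|\le2Uh$ on this interval. Since $b_1=0$ and $|b_{j+1}-b_j|<3Uh$, there are at most $25^m$ possible sequences $(b_j)$.

Split each interval into $m$ equal cells, and replace $\beta$ on each cell by its initial value. This changes $W_\beta$ by at most $|g|\,T\,Uh/m=\mu$. On the $j$-th interval the new function has the form $b_j+r$, where $r$ is constant on the cells and
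\[
\int\big(|\re r|+|\im r|\big)\,dt\le3Uh^2 .
\]
Hence $r$ is a convex combination of the $4m$ functions
\[
\zeta\,\frac{3Uh^2}{|Q|}\,\mathbf 1_Q,\qquad\zeta\in\{\pm1,\pm i\},\quad Q\text{ a cell of the interval}.
\]

Expand the propagator over the interval to first order around the constant function $b_j$. The first order term is real-linear in the perturbation. For $r$, and for each of the $4m$ functions above, the remainder has norm at most $(3\mu)^2/2$. So the propagator lies within $9\mu^2$ of a convex combination of $4m$ unitary operators, which depend only on $j$ and $b_j$.

Multiplying over the intervals, we see that $W_\beta$ lies within $\mu+9m\mu^2<1/100$ of the convex hull of a fixed set of at most $(100m)^m$ unitary operators. Since $|\alpha_T|\le UT_0$, the operators $\Pi_n\Gamma_T$, with an arbitrary phase, have a $1/100$-net of at most $n^C$ contractions.

The function $Y\mapsto\re\tr(G^*Y)$ attains its maximum over a convex hull at one of the generating points. Thus, if some control violates \eqref{fail}, then $\re\tr(G^*Y)\ge k/4$ for some $Y$ in a fixed set of at most $n^C(100m)^m$ contractions. The logarithm of this number is at most $Cc^{4/3}nk+C\log n$. By \eqref{haar}, the probability of this event is at most $e^{-cnk}$ if $c$ is small and $n$ is large. \qed

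\appendix
\section{Ancillary results}

The first lemma is a form of the basic factorization of quantum signal processing \cite{LYC,Haah}. We include its short proof.

\begin{lemma}\label{factor}
Let $p$ be a Laurent polynomial with real coefficients and exponents in $\{-d,-d+2,\dots,d\}$, such that $|p(z)|\le1$ for $|z|=1$. Put $Z=\mathrm{diag}(z,z^{-1})$. Then there are $R_0,\dots,R_d\in SO(2)$ such that $R_0ZR_1\cdots ZR_d$ has upper left entry $p(z)$.
\end{lemma}

\begin{proof}
On the unit circle, $1-|p|^2$ is a nonnegative trigonometric polynomial in $z^2$, of degree at most $d$, with real coefficients. By the Fej\'er--Riesz theorem it equals $|\tilde p|^2$, where $\tilde p$ has real coefficients and exponents in the same set as $p$.

Write $y(z)=(p,\tilde p)^{\top}=\sum_jy_jz^j$ with $y_j\in\R^2$. If $d\ge1$, the coefficient of $z^{2d}$ in the identity $|y|^2=1$ gives $y_d\cdot y_{-d}=0$. Choose $R_0\in SO(2)$ such that $R_0^{-1}y_d\in\R e_1$ and $R_0^{-1}y_{-d}\in\R e_2$. Then $Z^{-1}R_0^{-1}y$ has the same properties as $y$, with $d-1$ in place of $d$. After $d$ steps we reach a constant real unit vector, which we write as $R_de_1$.
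\end{proof}

\begin{lemma}\label{kernel}
For $0<\theta_0\le\pi/2$ and an integer $j\ge1$, there is an even nonnegative trigonometric polynomial of degree at most $j\pi^2/\theta_0$, with integral $1$ on $[-\pi,\pi]$, whose integral over $\theta_0\le|\theta|\le\pi$ is at most $\pi4^{-j}$.
\end{lemma}

\begin{proof}
Let $Q=\lceil\pi^2/\theta_0\rceil$ and $s(\theta)=\sin(Q\theta/2)/(Q\sin(\theta/2))$. Then $s^{2j}$ is a trigonometric polynomial of degree $j(Q-1)$. We have $s\ge2/\pi$ for $|\theta|\le\pi/Q$, and $|s|\le\pi/(Q|\theta|)$ for $|\theta|\le\pi$. Hence
\[
\int_0^\pi s^{2j}\ge\frac\pi Q\Big(\frac2\pi\Big)^{2j},\qquad
\int_{\theta_0}^\pi s^{2j}\le\frac\pi Q\,\pi^{-(2j-1)} .
\]
It suffices to normalize $s^{2j}$.
\end{proof}

\begin{lemma}\label{displ}
For positive integers $n,M,j$ and $\alpha\neq0$,
\[
\|\Pi_MD(\alpha)\Pi_n\|\le\Big(\frac{\sqrt{M+j}+\sqrt n}{|\alpha|}\Big)^j .
\]
If $j<M$, then also
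\[
\|(1-\Pi_M)D(\alpha)\Pi_n\|\le\Big(\frac{|\alpha|+\sqrt n}{\sqrt{M-j}}\Big)^j .
\]
\end{lemma}

\begin{proof}
Let $\psi\in\K_n$ and $\phi\in\K_M$ be unit vectors, and put $\psi_\alpha=D(\alpha)\psi$ and $b=a-\alpha$. Then $\|b^i\psi_\alpha\|=\|a^i\psi\|\le n^{i/2}$, and $\|(a^\dagger)^i\phi\|\le(M+j)^{i/2}$ for $i\le j$. The operators $a$ and $b$ commute, so the first bound follows by expanding
\[
\alpha^j\langle\phi,\psi_\alpha\rangle=\langle\phi,(a-b)^j\psi_\alpha\rangle .
\]
The second bound follows from
\[
(M-j)^{j/2}\|(1-\Pi_M)\psi_\alpha\|\le\|a^j\psi_\alpha\|=\|(a+\alpha)^j\psi\|\le(|\alpha|+\sqrt n)^j .\qedhere
\]
\end{proof}

\end{document}
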